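# The Price of Event-Triggering in Confederated Learning: Tight Tradeoffs Between Uploads and Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Event-triggered user selection is meant to reduce the number of uploads in federated and confederated learning without slowing down training. We determine how far this is possible. Consider $n$ users with smooth, strongly convex losses of condition number $\kappa$. With full participation, the optimal method takes about $\sqrt\kappa$ iterations and $n\sqrt\kappa$ uploads. Random selection is known to divide the uploads by any $s\le\sqrt{\min\{n,\kappa\}}$ at no cost in iterations. We prove that every deterministic selection rule pays a factor $s$ in iterations for the same saving. This holds even with local steps, uploads of unlimited length and free signaling, and one request bit per user and iteration attains it. If users must decide without signaling, as in existing triggers, the factor becomes $s^2$. We prove this second lower bound for coordinate-free methods and match it up to logarithmic factors.

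## I. Introduction

Federated learning (FL) trains a model on data that stay with their owners [1]. Training alternates between broadcasts by a server and uploads by users. Since the uplink is scarce, many algorithms let only some users upload in each iteration. Such an algorithm has two costs: its number of uploads and its number of iterations.

The uploading users can be sampled at random. Alternatively, each user can test whether its information has changed enough to be worth sending. This second approach includes lazily aggregated gradients (LAG) [2], its quantized, stochastic and compressed variants [3]–[5], and event-triggered gossip [6]. These analyses typically show that the rate of a non-accelerated method survives the skipped uploads. The upload savings proved in [2] rely on the users having very different smoothness constants. The costs of several server-side selection strategies are compared in [7].

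Confederated learning (CFL) connects several servers, each with its own users [8]. For this setting, Wang, Fang, Li and Eldar [9] proposed conditionally-triggered user selection (CTUS). They proved linear convergence and showed, under further assumptions, that some uploads are skipped. In their simulations CTUS needed far fewer uploads than random selection and about as many iterations. This raises a basic question: can a trigger save uploads without costing iterations, and how does the best trigger compare with the best random selection?

Existing lower bounds do not answer it. Deterministic methods need order $n\sqrt\kappa$ evaluations of individual losses [10], but a triggered method may evaluate many gradients and transmit few. The bound of [11] counts iterations but not uploads. To our knowledge, no earlier lower bound for triggered methods couples the two costs.

In this paper, we determine the worst-case tradeoff. For $1\le s\le\sqrt{\min\{n,\kappa\}}$, and ignoring logarithms, it is as follows.

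| User selection | Iterations when $n\sqrt\kappa/s$ uploads are allowed | Source |
|---|---|---|
| Random | $\sqrt\kappa$ | known [12] |
| Deterministic, with signaling | $s\sqrt\kappa$ | Theorems 1(a) and 2 |
| Deterministic, without signaling | $s^2\sqrt\kappa$ | Theorems 1(b) and 3 |

The second row is tight up to constants, including its dependence on the accuracy. The lower bound in the third row assumes a linear-span model.

Our lower bounds start from Nesterov's chain [13], split between two teams of users as in [10], [11], and they use the flat-bottomed links of [10]. We add two devices: decoy links, and rows that conceal a whole block of links. Our algorithms combine accelerated proximal steps [14], stored tangents [15], gap-based selection [16] and bundle models [17]. The algorithm without signaling also orders its users by vector balancing, an idea used for data ordering in [18].

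Section II states the model and Section III reviews the benchmarks. Section IV presents the algorithms and Section V the theorems, which are proved in Sections VI–VIII. Section IX concludes. Supporting lemmas are proved in the appendices.

## II. Problem Formulation

### A. CFL Framework

There are $N$ servers on a connected graph and $n$ users in total, each attached to one server. User $j$ holds a loss $f_j$, and the task is
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x).$$
As in [9], the user-to-server link is the bottleneck. We do not charge for downlink or inter-server traffic, so the servers can pool their information in every iteration. Our lower bounds therefore hold for every server graph.

### B. Function and Algorithm Assumptions

Each $f_j$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. Write $x^*$ for the minimizer of $f$ and $f^*=f(x^*)$. The *tangent* of a function at a point is its first-order Taylor polynomial there.

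For positive integers $R$ and $U$, an *$(R,U,\varepsilon)$-method* uses at most $R$ iterations and $U$ uploads on every instance, and outputs $\hat x$ with
$$f(\hat x)-f^*\le\varepsilon\,(f(0)-f^*).$$

**Definition 1 (Deterministic method).** Each iteration consists of four deterministic steps.

1. The servers send arbitrary messages to the users.
2. Each user evaluates $(f_j,\nabla f_j)$ at up to $Q$ adaptively chosen points.
3. Each user sends up to $B$ free *signaling* bits, possibly interactively.
4. The servers name a set of users. Each of them makes one *upload*, which may contain everything it has observed.

The output is a function of the *transcript*, that is, of all signaling bits and uploads.

**Definition 2 (Bare trigger).** A method has a bare trigger if Step 3 is omitted and each user decides by itself whether to upload. This is a special case of Definition 1 with $B=1$.

**Definition 3 (Coordinate-free method).** Every vector that a party queries, sends or outputs is a linear combination of vectors it has obtained. All coefficients, transmitted scalars and decisions are functions of the scalars it has obtained and of inner products among those vectors.

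LAG is coordinate-free and has a bare trigger. So does the algorithm of [9] when each user holds one mini-batch and its stale gradient is the last one it uploaded.

## III. Overview of Full Participation and Random Selection

Nesterov's method with full participation [13] achieves
$$R=O(\sqrt\kappa\log(1/\varepsilon)),\qquad U=nR.$$

Random selection does better. With mini-batches of $b$ users, Katyusha [12, Section 5] reaches expected accuracy $\varepsilon$ with
$$R=O\Big(\Big(\frac nb+\frac{\sqrt{n\kappa}}b+\sqrt\kappa\Big)\log\frac1\varepsilon\Big),\qquad U=O(bR).\tag{1}$$
Taking $b\approx n/s$ with $s^2\le\min\{n,\kappa\}$ divides the uploads by $s$ and leaves the order of $R$ unchanged.

## IV. Proposed Algorithms

### A. Summary of Algorithms

Let $s$ be a power of two with $s^2\le\min\{n,\kappa\}$. Set
$$K=s^2,\quad b=\lceil n/K\rceil,\quad \sigma=\frac{4L}K,\quad \tau=\sqrt{\frac{\mu}{8\sigma}},\quad \beta=\frac1{1+2\tau},\quad\gamma=1+\tau .$$

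User $j$ keeps an affine function $\ell_j\le f_j$, with error $D_j=f_j-\ell_j\ge0$. Let $\ell$ and $D$ be their averages over the users, and let $g$ be the slope of $\ell$. For a center $y$, put $z_0=y-g/\sigma$ and $\Phi(y)=\ell(y)-\|g\|^2/(2\sigma)$. Then
$$\ell(x)+\tfrac\sigma2\|x-y\|^2=\Phi(y)+\tfrac\sigma2\|x-z_0\|^2.\tag{2}$$
A *stage* with center $y$ and threshold $\theta$ updates the $\ell_j$. It returns a point $\bar x$ such that, for the updated quantities,
$$D(\bar x)+\tfrac\sigma2\|\bar x-z_0\|^2\le36\,\theta.\tag{3}$$

**Algorithm 1 (Outer loop).** During $K$ iterations, the users upload their tangents at $0$, at most $b$ at a time. These are the initial $\ell_j$. Set $\Delta=\|\nabla f(0)\|^2/(2\mu)$, and output $0$ if $\Delta=0$. Otherwise set $x_0=y_1=0$ and $T=\lceil4\tau^{-1}\ln(40\kappa/\varepsilon)\rceil$. For $k=1,\dots,T$:

1. Run a stage with center $y_k$ and threshold $\theta_k=\tau\Delta\gamma^{-k}/72$. Let $\bar x_k$ be its output and $g_k$ the final slope.
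2. Set $x_k=y_k-g_k/(2\sigma)$ and $y_{k+1}=x_k+\beta(x_k-x_{k-1})$.

Output $\bar x_T$.

**Algorithm 2 (Stage with request bits).** Repeat the following iteration.

1. Broadcast $\theta$ and $z=y-g/\sigma$.
2. User $j$ requests an upload if $D_j(z)>\theta$. If there are fewer than $b$ requests, admit all of them. Otherwise admit any $b$.
3. Each admitted user replaces $\ell_j$ by the tangent of $f_j$ at $z$ and uploads the change in slope. Let $z'=y-g/\sigma$ for the new $g$.
4. If fewer than $b$ users were admitted and $\frac\sigma2\|z'-z\|^2\le\theta$, return $z$.

For the bare trigger, split the users into $K$ fixed groups of size at most $b$. Given one vector $E_i$ per group, construct a *balanced order* as follows. Pair up the groups. For each pair in turn, send one member to the left half and the other to the right half. Choose the sides so that the difference $E_{\rm left}-E_{\rm right}$ has nonpositive inner product with the sum of the previous differences. Then recurse on both halves.

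**Algorithm 3 (Stage with a bare trigger).** Let $J=\lceil\log_2n\rceil+3$. Repeat the following *epoch*.

1. Set $\Psi(x)=\frac\sigma2\|x-z_0\|^2$, all $E_i=0$, and all user thresholds $\theta^j=\theta$.
2. Perform $s$ *sweeps*. A sweep calls the groups in balanced order, one per iteration.
   - Broadcast $z=\arg\min\Psi$.
   - A called user with $D_j(z)>\theta^j$ uploads the tangent $a$ of $D_j$ at $z$ and sets $\theta^j=2D_j(z)$.
   - Add $\max\{a,0\}/n$ to $\Psi$ for each upload. If now $\min\Psi>\theta$, go to Step 4.

   After each sweep, add to $E_i$ the point at which group $i$ was called, minus the mean of the sweep's $K$ points.
3. Return the mean $\bar x$ of the epoch's $sK$ broadcast points.
4. (Abort.) By convex duality, choose weights $\alpha_a\in[0,1]$ such that
$$\min\Psi=\min_x\Big\{\tfrac\sigma2\|x-z_0\|^2+\tfrac1n\textstyle\sum_a\alpha_a a(x)\Big\}.$$
For each tangent $a$ uploaded by user $j$, add $\alpha_a a/J$ to $\ell_j$. Start a new epoch.

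### B. Rationale Behind the Mechanisms

A user can tell that its information is new. It cannot tell whether other users are about to send the same information. Limiting each iteration to $b$ uploads bounds this redundancy, so that every upload makes measurable progress.

With request bits, the servers can find $b$ useful users at once. With a bare trigger they must search, and a sweep takes $K$ iterations. Different groups are then tested at different points. The balanced order keeps each group's average test point close to $\bar x$, so $\sqrt K$ sweeps suffice.

### C. Discussions

Both algorithms are deterministic and coordinate-free, with $Q=1$. In Algorithm 2 the servers store only a constant number of vectors. Algorithm 3 makes them solve a quadratic program in each iteration, but only the called group evaluates its losses. The total number of evaluations is then $n\sqrt\kappa$ up to logarithms, matching the deterministic lower bound of [10].

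## V. Convergence Results and Lower Bounds

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $n\ge2$. Algorithm 1 is an $(R,U,\varepsilon)$-method with the following costs.*

*(a) With Algorithm 2,*
$$R=O\big(s\sqrt\kappa\,\log(2\kappa/\varepsilon)\big),\qquad U=O\Big(\frac{n\sqrt\kappa}{s}\log(2\kappa/\varepsilon)\Big).$$

*(b) With Algorithm 3,*
$$R=O\big(s^2\sqrt\kappa\,\log n\,\log(2\kappa/\varepsilon)\big),\qquad U=O\Big(\frac{n\sqrt\kappa}{s}\log n\,\log(2\kappa/\varepsilon)\Big).$$

In the next two theorems, $c$ and $C_0$ are absolute positive constants, $\kappa\ge C_0$, and $\varepsilon\le\kappa^{-2}$.

**Theorem 2.** *Let $n\ge2$. There is a $d_0$, polynomial in $n,\kappa,1/\varepsilon,B$ and $\log(2Q)$, such that every deterministic $(R,U,\varepsilon)$-method in dimension $d\ge d_0$ satisfies*
$$R\,U\ge c\,n\kappa\ln^2(1/\varepsilon).$$

**Theorem 3.** *Let $n\ge20$. If a coordinate-free method with a bare trigger is an $(R,U,\varepsilon)$-method in every dimension, then*
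$$R\,(U+n)^2\ge c\,n^2\kappa^{3/2}.$$
*This holds for every $Q$, and already for ridge regression.*

Nesterov's method has $RU=O(n\kappa\log^2(1/\varepsilon))$. By Theorem 2, no deterministic rule improves this product by more than a constant factor. In particular, a rule that keeps the accelerated iteration count saves at most a constant factor in uploads. Theorem 1(a) attains the bound for every admissible $s$.

Theorem 2 also limits the benefit of adding servers. If together they receive at most $b$ uploads per iteration, then $R=\Omega(\sqrt{n\kappa/b}\,\log(1/\varepsilon))$. For $\kappa\ge n$ and $b\le\sqrt n$, deterministic selection therefore speeds up like $\sqrt b$, whereas (1) speeds up like $b$.

Theorem 3 shows that the request bit in Theorem 1(a) cannot be dropped. For example, take $\kappa=n$ and allow each user polylogarithmically many uploads on average. The three rows of the table become $n^{1/2}$, $n$ and $n^{3/2}$ iterations.

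These are worst-case statements, so they do not contradict the simulations of [9]. They also do not restrict randomized triggers.

## VI. Proof of Theorem 1

Let $\Pi_k$ be the increase of $\Phi(y_k)$ during stage $k$. We use two lemmas, proved in Appendices B and C.

**Lemma 1.** *If every stage satisfies (3), then $\bar x_T$ is $\varepsilon$-accurate and $\sum_{k\le T}\Pi_k/\theta_k=O(T)$.*

**Lemma 2.** *At the end of an epoch that is not aborted, $\sum_i\|E_i\|^2\le50K\theta/\sigma$.*

Note that $T=O(s^{-1}\sqrt\kappa\log(2\kappa/\varepsilon))$. Also $\Phi(y)\le f(y)$, so $\Phi(y)$ can rise by a fixed amount only finitely often within a stage.

### A. Stages With Request Bits

When Algorithm 2 returns, all requests have been served. Hence $D_j(z)\le\theta$ for all $j$, and the left side of (3) is at most $2\theta$.

By (2) and Lemma 5 in Appendix A, no iteration decreases $\Phi(y)$. If $b$ users are admitted, it increases by at least $b\theta/(2n)\ge\theta/(2K)$. If $\frac\sigma2\|z'-z\|^2>\theta$, it increases by more than $\theta$.

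Stage $k$ thus has at most $1+2K\Pi_k/\theta_k$ iterations. Lemma 1 gives $R=O(KT)$ and $U\le bR=O(nT)$, which proves (a).

### B. Stages With a Bare Trigger

Call $D_j(z)$ the *value* of an upload made at $z$. The function $\Psi$ is $\sigma$-strongly convex. By Lemma 5, each iteration therefore raises $\min\Psi$ by at least $1/(2n)$ times the sum of the values uploaded. While $\min\Psi\le\theta$, the values uploaded in the epoch sum to at most $2n\theta$.

Each value exceeds $\theta$, and the successive values of one user more than double. Including its last iteration, an epoch thus has at most $3n$ uploads, and at most $J$ from any one user.

*Aborted epochs.* The function added to $\ell_j$ combines minorants of $D_j\ge0$ with nonnegative weights of total at most one. So $\ell_j\le f_j$ is preserved. By (2), the increase of $\Phi(y)$ is
$$\min_x\Big\{\tfrac\sigma2\|x-z_0\|^2+\tfrac1{nJ}\textstyle\sum_a\alpha_aa(x)\Big\}\ge\frac{\min\Psi}J>\frac\theta J .$$

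*Completed epochs.* Let $\bar z_i$ be the mean of the $s$ points at which group $i$ was called, so that $\bar z_i-\bar x=E_i/s$. For a user $j$ of that group, $D_j$ is at most the final $\theta^j$ at each of these points. By convexity the same holds at $\bar z_i$.

The final thresholds average at most $5\theta$, and each group has at most $2n/K$ users. Lemmas 4 and 2 give
$$D(\bar x)\le10\theta+\frac{2L}{Ks^2}\sum_i\|E_i\|^2\le35\theta .$$
Every broadcast point satisfies $\frac\sigma2\|z-z_0\|^2\le\theta$, and hence so does $\bar x$. This proves (3).

Stage $k$ has at most $1+J\Pi_k/\theta_k$ epochs, so there are $O(JT)$ epochs in all. Each takes at most $s^3$ iterations and $3n$ uploads, which proves (b). ∎

## VII. Proof of Theorem 2

The instance is a chain that can only be discovered one level at a time. At each level, the first users to upload turn out to hold decoys.

Suppose that $RU<c\,n\kappa\ln^2(1/\varepsilon)$, where $c=1/(480^2C_0)$. We may assume $U\le nR$. After scaling the losses, we may also assume $L=C_0$ and $\mu=C_0/\kappa\le1$. In this section set
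$$K=\Big\lceil\frac{nR}U\Big\rceil,\quad\rho=\frac2{\sqrt\mu},\quad\alpha=\frac{\varepsilon^{1/8}}{19},\quad\eta=\frac{\alpha\mu}{44(R+1)\rho},\quad\delta=6\rho\eta .$$

### A. The Hard Instance

There are levels $k=1,\dots,m+1$. Level $k$ belongs to the team $\mathcal T_k=\{j:j\equiv k\bmod2\}$. It has one true vector $v_k$ and some decoy vectors. Each $j\in\mathcal T_k$ is assigned one of these, denoted $w_{k,j}$.

Let $\phi(t)=\frac12\max\{|t|-\delta,0\}^2$. Reading $\langle v_0,x\rangle$ as $1$, define
$$h_j(x)=\sum_{k:\,j\in\mathcal T_k}\phi\big(\langle v_{k-1},x\rangle-\langle w_{k,j},x\rangle\big),$$
$$f_j(x)=\tfrac\mu2\|x\|^2+\chi(\|x\|/\rho)\,h_j(x)+C_1\max\{\|x\|-\rho,0\}^2 .$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The constant $C_1$ is absolute. These two ingredients only serve to make distant queries uninformative.

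**Lemma 3.** *Suppose there are at most $R+1$ vectors, all of unit length, with pairwise inner products at most $\eta$ in absolute value. Then every $f_j$ satisfies the assumptions of Section II.*

*Suppose also that each level has at most $K-1$ decoys, held by at most $n/6$ users in total, and that $6m\sqrt{K\mu}\le\frac18\ln(1/\varepsilon)$. Then no $\hat x$ with $|\langle v_{m+1},\hat x\rangle|\le\eta\|\hat x\|$ is $\varepsilon$-accurate.*

The proof is in Appendix D.

### B. Choosing the Vectors

We simulate the method for $R$ iterations, divided into phases. In phase $k$, evaluations are answered using only the levels up to $k$.

When phase $k$ starts, all earlier levels are fixed and all users of $\mathcal T_k$ are *pending*. We start with the candidate set $\mathcal C=\{\pm d^{-1/2}\}^d$ and maintain the following invariant:

> The transcript so far is the same for every assignment of vectors in $\mathcal C$ to the pending users.

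In each iteration, consider for every $w\in\mathcal C$ the signaling bits produced if all pending users hold $w$. There are at most $2^{nB}$ outcomes. Restrict $\mathcal C$ to a most frequent one.

Each bit depends only on its sender's vector and on what was communicated earlier. By induction on the bits, the same outcome results when the pending users hold different elements of the new $\mathcal C$. So the set of uploading users is determined. There are two cases.

- If this is the phase's $K$th iteration, or these uploads bring the phase's total above $n/6$, choose $v_k\in\mathcal C$. Assign it to all pending users. The phase ends with this iteration.
- Otherwise, if some uploading users are pending, choose one decoy in $\mathcal C$ and assign it to all of them. They cease to be pending.

In both cases the uploads are now determined, and the invariant holds.

After iteration $R$, the output $\hat x$ is determined. Let $m$ be the number of completed phases. Choose $v_{m+1}\in\mathcal C$ and assign it to the users pending in phase $m+1$.

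Whenever we choose a vector $w$, we require
$$|\langle w,y\rangle|\le\eta\|y\|\tag{4}$$
for every earlier vector $y$ and every query point $y$ that is already determined. The only undetermined query points are those of the current phase made by users who are still pending. For $v_{m+1}$ we also require (4) with $y=\hat x$.

There are at most $Y=nQR+R+2$ such conditions. By Hoeffding's inequality, each excludes at most a fraction $2e^{-\eta^2d/2}$ of the cube. The set $\mathcal C$ always contains at least a fraction $2^{-nBR}$. Hence a choice exists once
$$d>2\eta^{-2}\big(nBR+\ln(2Y)\big).$$
Since $R<n\kappa\ln^2(1/\varepsilon)$, this gives a polynomial $d_0$.

### C. Verifying the Simulation

Suppose user $j$ queries $x$ in phase $k$. Consider its term of a level $l>k$, which involves $w_{l,j}$ and $v_{l-1}$.

Both vectors were chosen after $x$ was determined. This is clear for vectors of levels above $k$. If $l=k+1$, then $j\notin\mathcal T_k$, so $x$ was determined as soon as it was queried, before $v_k$ was chosen.

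If $\|x\|\le3\rho$, then (4) bounds the argument of $\phi$ by $\delta$ in absolute value, so $\phi$ and $\phi'$ vanish. If $\|x\|>3\rho$, the cutoff vanishes near $x$. Thus all simulated answers are correct for the final instance.

At most one vector is chosen per iteration, plus one at the end. By the first part of Lemma 3 the instance is admissible, so the run makes at most $U$ uploads.

Every completed phase has $K$ iterations or more than $n/6$ uploads. Therefore
$$m\le R/K+6U/n\le7U/n .$$
Since $K\le2nR/U$,
$$6m\sqrt{K\mu}\le60\sqrt{\mu RU/n}\le\tfrac18\ln(1/\varepsilon).$$
By Lemma 3, $\hat x$ is not $\varepsilon$-accurate. This is a contradiction. ∎

## VIII. A Further Analysis of Bare Triggers

We now prove Theorem 3. Without signaling, the adversary can also answer a call for volunteers with silence. To exploit this, we merge many links of the chain into one row, which makes decoys much cheaper.

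### A. The Hard Instance

Fix any integer $s\ge1$ and let $h=\lfloor n/20\rfloor\ge n/40$. Scale the losses so that $\mu=1/(\kappa-1)$ and $L=1+\mu$. Take orthonormal vectors $e_0,e_1,\dots$ and $q_1,q_2,\dots$, together with a supply of further *fresh* orthonormal vectors.

Divide the indices $t=1,2,\dots$ into consecutive *blocks* of length $2s$. The final instance will use the first $M$ blocks.

Team A consists of $10h$ users. The other users, at least $n/2$ of them, form team B and hold
$$\tfrac\mu2\|x\|^2+\tfrac12(1-\langle e_0,x\rangle)^2+\tfrac14\sum_t\langle e_{2t-1}-e_{2t},x\rangle^2 .$$
A user $j$ of team A holds $\frac\mu2\|x\|^2$ plus one term $\frac12\langle r_j,x\rangle^2$ per block, where
$$r_j=\frac1{\sqrt{4s}}\sum_{t\in\text{block}}o_{j,t}.$$
Each $o_{j,t}$ is one of four *options*: a link $\pm(e_{2t-2}-e_{2t-1})$ or a blank $\pm\sqrt2\,q_t$.

We may also *retire* a user at an index $t$ that is followed by $r\ge s$ further indices in its block. Its option at $t$ and all its later options in the block are then replaced by one *terminal term*,
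$$\pm\big(e_{2t-2}-\sqrt{2r+1}\,p\big)\quad\text{or}\quad\pm\big(\sqrt2\,q_t+\sqrt{2r}\,p'\big).\tag{5}$$
The first form replaces a link and the second a blank, keeping the sign. The vectors $p$ and $p'$ are fresh. In all cases a user's rows are orthonormal, so the instance is admissible.

We will maintain a subspace $P$ that contains every transmitted vector. Each row of a user will lie in $P$ or be orthogonal to $P+\operatorname{span}(r_j)$, except for its row $r_j$ in the current block. For team B there is no exception, and each row lies in $P$ or in $P^\perp$.

By induction on its evaluations, the user's vectors lie in $P+\operatorname{span}(r_j)$. Two unit rows with the same projection on $P$ are related by an isometry that fixes $P$. Definition 3 therefore gives:

> (∗) Given the messages received, the user's decisions so far depend on $r_j$ only through its projection on $P$.

### B. Choosing the Rows

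We process the blocks in order, and the first $s$ indices of each block in order. While index $t$ is current, $P$ is spanned by $e_0,\dots,e_{2t-2}$, by $q_1,\dots,q_t$, and by the fresh vectors used so far. By (∗), decisions do not depend on options after $t$. Nor are they changed by the replacement (5).

At the start of an index, every user of team A not yet retired in this block is *open*. An open user has been silent under all four options throughout this index. During the index some users will be *parked*, which fixes their option as $+\sqrt2\,q_t$.

In each iteration, define two sets of users who are not retired.

- $X$ contains those who would upload under a blank option still available to them.
- $Y$ contains the open users outside $X$ who would upload under a link option.

If $|Y|\ge h/s^2$, put $Z=X\cup Y$. Otherwise put $Z=X$ and park the users of $Y$, which keeps them silent.

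Let $u<h$ be the number of uploads that we have forced in this block so far. There are two cases.

1. **If $u+|Z|<h$**, force every user of $Z$ to upload, by giving it a suitable option, and retire it. For each such user, also retire one open user outside $Z$ with the opposite terminal term. Use one common fresh $p$ and one common fresh $p'$, as needed, and add them to $P$. All uploaded vectors now lie in $P$.
2. **If $u+|Z|\ge h$**, force $h-u$ users of $Z$ to upload by giving them suitable options. Then *close* the block, as described below.

After case 1, if at least $h$ users have been parked at this index, we *balance* the index and move to the next one. After $s$ indices we close the block.

To balance index $t$, we assign options to the open users so that
$$\sum_{j\text{ not retired}}o_{j,t}=2h\,(e_{2t-2}-e_{2t-1}).\tag{6}$$
This is always possible. Fewer than $2h$ users are retired, and their number is even. Fewer than $3h$ others have fixed options: fewer than $2h$ are parked, and at most $h$ are forced in case 2. Cancel each fixed option with one open user, and give $2h$ further users the positive link. An even number of the $10h$ users remain, and we cancel them in pairs.

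To close a block, we balance all its unfinished indices and enlarge $P$ to its initial value for the next block. All rows of the closed block then lie in $P$, and so do the uploads of the closing iteration.

After iteration $R$, we balance the rest of the current block without enlarging $P$, and stop. If $m$ blocks were closed, the instance has $M=m+1$ blocks. By (∗) and the definition of an open user, the simulated run is the true run on this instance.

Each iteration parks fewer than $h/s^2$ users, so an index that ends through parking takes at least $s^2$ iterations. Every closed block thus has at least $h$ uploads or at least $s^3$ iterations. Also, each iteration closes at most one block. Hence
$$m\le\min\{R,\ 40U/n+R/s^3\}.\tag{7}$$

### C. Bounding the Error

Each vector $p$ accounts for at least $h/s^2$ forced uploads, so a block has fewer than $s^2$ of them. Consider the point with coordinate $1$ on each of $e_0,\dots,e_{4sM}$, coordinate $1/\sqrt{2r+1}$ on each $p$, and $0$ elsewhere. It makes every residual zero, and its squared norm is at most $4sM+1+sM/2$. Therefore
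$$f^*\le3\mu sM .$$

Terminal terms cancel in pairs. By (6), in each block
$$\sum_jr_j=\frac h{\sqrt s}\sum_{t\in\text{block}}(e_{2t-2}-e_{2t-1}).$$
Write $\xi_i=\langle e_i,\hat x\rangle$, and let $A_l$ be the sum of $\xi_{2t-2}-\xi_{2t-1}$ over block $l$. Cauchy–Schwarz over team A gives
$$f(\hat x)\ge\frac1{800s}\sum_{l=1}^MA_l^2+\frac18\Big((1-\xi_0)^2+\sum_{t=1}^{2sM}(\xi_{2t-1}-\xi_{2t})^2\Big).$$
Since $\hat x\in P$, we have $\xi_{4sM}=0$. So the quantities being squared sum to $1$. A second application of Cauchy–Schwarz gives $f(\hat x)\ge1/(824sM)$.

If $sM\le\sqrt\kappa/100$, these bounds yield
$$f(\hat x)-f^*\ge\frac1{1648sM}\ge\frac1{17\sqrt\kappa}>\varepsilon .$$
This is impossible, because $f(0)-f^*\le\frac12$. Hence $s(m+1)>\sqrt\kappa/100$ for every choice of $s$.

With $s=1$, (7) gives $R\ge\sqrt\kappa/200$, provided $C_0\ge40000$. Now put
$$s_0=\frac{\sqrt\kappa}{200(1+40U/n)} .$$
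If $s_0\ge1$, then (7) with $s=\lfloor s_0\rfloor$ gives $R/s^2\ge\sqrt\kappa/200$. Whether or not $s_0\ge1$, we obtain $R\ge s_0^2\sqrt\kappa/800$, which proves Theorem 3. ∎

## IX. Conclusion

We determined the worst-case price of deterministic user selection. Dividing the uploads by $s$ multiplies the iterations by $s$ with request bits, and by $s^2$ for coordinate-free methods with a bare trigger. A method that saves more than a constant factor at no cost in iterations must randomize or use further structure, such as low dimension.

Three points remain open. Theorem 3 assumes coordinate-free methods, and it matches Theorem 1(b) only up to logarithms. We have also not optimized the traffic between servers.

## Appendix A: Preliminary Results

**Lemma 4.** *If $h\ge0$ has an $L$-Lipschitz gradient, then*
$$\|\nabla h(x)\|^2\le2Lh(x),\qquad h(x')\le2h(x)+L\|x'-x\|^2 .$$

*Proof.* The first bound follows from $0\le h(x-\nabla h(x)/L)\le h(x)-\|\nabla h(x)\|^2/(2L)$. It implies $\langle\nabla h(x),x'-x\rangle\le h(x)+\frac L2\|x'-x\|^2$, and smoothness then gives the second. ∎

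**Lemma 5.** *For at most $b$ users, let $a_j$ be the tangent of $D_j$ at $z$. Put $G=\frac1n\sum_jD_j(z)$ and $v=\frac1n\sum_j\nabla D_j(z)$, summing over these users. Then*
$$\min_x\Big\{\tfrac\sigma2\|x-z\|^2+\tfrac1n\textstyle\sum_ja_j(x)\Big\}\ge\dfrac G2\ge\dfrac{\|v\|^2}{2\sigma}.$$

*Proof.* The minimum equals $G-\|v\|^2/(2\sigma)$. Cauchy–Schwarz and Lemma 4 give $\|v\|^2\le(2bL/n)G\le\sigma G$. ∎

## Appendix B: Proof of Lemma 1

Let $\lambda=2\sigma$ and $\lambda'=\beta\lambda$. Note that $\tau\le\frac12$ and $\lambda'\tau^2\le\mu/4$.

The Moreau envelope $F(x)=\min_z\{f(z)+\frac\lambda2\|z-x\|^2\}$ satisfies $F\le f$ and has the same minimizer and minimum as $f$. It is strongly convex with modulus $\mu\lambda/(\mu+\lambda)\ge\mu/2$.

Let $\ell^k$ and $\Phi_k$ denote $\ell$ and $\Phi$ after stage $k$. The envelope of $\ell^k$ is the affine function $m_k=\ell^k-\|g_k\|^2/(2\lambda)$. Thus
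$$m_k\le F,\qquad\Phi_k=m_k-\|g_k\|^2/(2\lambda).$$
We have $\ell^k(z)+\frac\lambda2\|z-x_k\|^2=m_k(x_k)+\sigma\|z-z_0\|^2$. Taking $z=\bar x_k$ and using (3) gives
$$F(x_k)-m_k(x_k)\le\vartheta_k:=72\theta_k=\tau\Delta\gamma^{-k}.\tag{8}$$

*Part I: A Lyapunov inequality.* Put $e_k=F(x_k)-f^*$ and $u_k=x_k-x_{k-1}$, with $u_0=0$. From (8),
$$e_k-e_{k-1}\le\langle g_k,u_k\rangle+\vartheta_k .$$
The function $F-m_k$ is $(\mu/2)$-strongly convex and is nonnegative at the midpoint of $x_k$ and $x^*$. Together with (8), this gives
$$\langle g_k,x_k-x^*\rangle\ge e_k-2\vartheta_k+\tfrac\mu8\|x_k-x^*\|^2 .$$

Let $p_k=u_k+\tau(x_k-x^*)$. The update rule says that $p_k-p_{k-1}=-\tau u_k-g_k/\lambda'$. Define
$$V_k=e_k+\tfrac{\lambda'}2\|p_k\|^2,\qquad W_k=\tfrac{\lambda'\tau}2\|u_k\|^2+\tfrac{\lambda'}2\|p_k-p_{k-1}\|^2 .$$
Using $2\langle p_k,u_k\rangle=\|p_k\|^2+\|u_k\|^2-\tau^2\|x_k-x^*\|^2$, we get
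$$\tfrac{\lambda'}2\big(\|p_k\|^2-\|p_{k-1}\|^2\big)=-\langle g_k,p_k\rangle-\tfrac{\lambda'\tau}2\|p_k\|^2+\tfrac{\lambda'\tau^3}2\|x_k-x^*\|^2-W_k .$$
Combining this with the two inequalities above gives $\gamma V_k+W_k\le V_{k-1}+2\vartheta_k$. Since $V_0\le2e_0\le2\Delta$,
$$\gamma^TV_T+\sum_{k=1}^T\gamma^{k-1}W_k\le\Lambda:=2(1+\tau T)\Delta .\tag{9}$$

Write $c_k=\langle g_k,u_k\rangle$. From $g_k=-\lambda'(p_k-p_{k-1}+\tau u_k)$ and Young's inequality,
$$\|g_k\|^2/\lambda'\le4W_k,\qquad\tau|c_k|\le3W_k,\qquad c_k\le2W_k+2V_k .\tag{10}$$
The last bound uses $\frac{\lambda'}2\|u_k\|^2\le\lambda'\|p_k\|^2+e_k$.

*Part II: Accuracy.* We have $\Phi_k(y_k)=m_k(x_k)+\|g_k\|^2/(2\lambda)$. By (2), (3), (9) and (10),
$$f(\bar x_T)-f^*\le V_T+2W_T+\vartheta_T/2\le5\Lambda\gamma^{-T}\le40\Delta e^{-\tau T/4}.$$
Since $\Delta\le\kappa(f(0)-f^*)$, the choice of $T$ gives accuracy $\varepsilon$.

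*Part III: Total progress.* For every $k\ge1$,
$$\Phi_k(y_k)\le F(x_{k-1})+c_k+\|g_k\|^2/(2\lambda).$$
For $k\ge2$, (8) gives
$$\Phi_{k-1}(y_k)\ge F(x_{k-1})-\vartheta_{k-1}+\beta c_{k-1}-\|g_{k-1}\|^2/(2\lambda),$$
while $\Phi_0(y_1)\ge F(0)-\Delta$. Hence $\Pi_1\le c_1+2W_1+\Delta$, and for $k\ge2$,
$$\Pi_k\le c_k-\beta c_{k-1}+2W_k+2W_{k-1}+\vartheta_{k-1}.$$
Multiply by $\gamma^k$ and sum. Since $0\le1-\beta\gamma\le\tau$ and $\gamma\le2$, (10) yields
$$\sum_k\gamma^k\Pi_k\le2\gamma^TV_T+18\sum_k\gamma^{k-1}W_k+\Lambda\le19\Lambda .$$
Therefore $\sum_k\Pi_k/\theta_k=O(\Lambda/(\tau\Delta))=O(T)$. ∎

## Appendix C: Proof of Lemma 2

Let $z_t$ be the $t$th broadcast point, and let $\omega_t$ be $(2/\sigma)\min\Psi$ at that time. The function $\Psi$ only increases and is $\sigma$-strongly convex. Therefore
$$\|z_{t'}-z_t\|^2\le\omega_{t'}-\omega_t\qquad(t\le t').\tag{11}$$
The total increase of $\omega$ is at most $\Omega=2\theta/\sigma$.

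Fix a sweep $r$, during which $\omega$ increases by $\Omega_r$. Index the groups by their positions in this sweep. Let $\xi_t$ be $z_t$ minus the sweep's mean, so that $\|\xi_t\|^2\le\Omega_r$.

For a dyadic interval $I$ of at least two positions, let $E_I$ be the sum of the $E_t$ over its left half minus the sum over its right half. Define $\xi_I$ in the same way, and let $\Omega_I$ be the increase of $\omega$ within $I$. The balanced order and (11) give
$$\|E_I\|^2\le2\sum_{t\in I}\|E_t\|^2,\qquad\|\xi_I\|\le\tfrac12|I|\sqrt{\Omega_I}.$$

Write $\|E\|^2=\sum_t\|E_t\|^2$. Expand in the Haar basis, using $\sum_t\xi_t=0$, and apply Cauchy–Schwarz at each of the $\log_2K$ scales:
$$\sum_t\langle E_t,\xi_t\rangle=\sum_I\frac{\langle E_I,\xi_I\rangle}{|I|}\le(\log_2K)\,\|E\|\sqrt{\Omega_r}.$$
So the sweep increases $\|E\|^2$ by at most $2(\log_2K)\|E\|\sqrt{\Omega_r}+K\Omega_r$.

Let $X$ be the largest value of $\|E\|$ in the epoch. Sum over the $s$ sweeps and use $\log_2s\le1.1\sqrt s$:
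$$X^2\le2(\log_2K)\sqrt{s\Omega}\,X+K\Omega\le4.4\,s\sqrt\Omega\,X+s^2\Omega .$$
Thus $X\le5s\sqrt\Omega$, that is, $X^2\le50K\theta/\sigma$. ∎

## Appendix D: Proof of Lemma 3

*Part I: Admissibility.* Let $V$ have the true and decoy vectors as its columns. Then $\|V^\top V-I\|\le(R+1)\eta\le1$. The terms of $h_j$ involve disjoint sets of at most two columns each, so $h_j$ is convex with a $4$-Lipschitz gradient.

On $\|x\|\le3\rho$ we have $h_j=O(\rho^2)$ and $\|\nabla h_j\|=O(\rho)$. Consider the terms of the Hessian of $\chi h_j$ that contain a derivative of the cutoff. They are supported on the shell $2\rho\le\|x\|\le3\rho$, and their sum has norm at most an absolute constant. Call this constant $C_1$.

The Hessian of $C_1\max\{\|x\|-\rho,0\}^2$ lies between $0$ and $2C_1I$, and it is at least $C_1I$ on the shell. Hence $\mu I\preceq\nabla^2f_j\preceq(5+3C_1)I$ almost everywhere. This suffices because $\nabla f_j$ is locally Lipschitz. We take $C_0=\max\{5+3C_1,40000\}$.

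*Part II: The ideal quadratic.* Write $\frac1n\sum_jh_j(x)=H_\delta(V^\top x)$, and let $H_0$ be the same function with $\delta=0$. Let $a$ minimize $\frac\mu2\|a\|^2+H_0(a)$. Since $H_0(0)\le\frac12$, we have $\|a\|\le\rho/2$. Write $a_k$ for the coordinate of $v_k$, with $a_0=1$.

Consider a decoy of level $k+1$ held by a fraction $p$ of the users. Minimizing over its coordinate leaves the term $\frac12\frac{p\mu}{p+\mu}a_k^2$. Up to a constant, the objective therefore becomes
$$\frac12\sum_{k=1}^{m+1}\big(q_k(a_{k-1}-a_k)^2+r_ka_k^2\big),\qquad\tfrac16\le q_k\le1,\quad 0<r_k\le\min\{K\mu,2\}.$$
The lower bound on $q_k$ holds because each team has at least $n/3$ users.

Eliminating variables from the end gives $a_k=a_{k-1}/(1+Y_k/q_k)$, where
$$Y_{m+1}=r_{m+1},\qquad Y_k=r_k+\frac{q_{k+1}Y_{k+1}}{q_{k+1}+Y_{k+1}}\le r_k+\frac{Y_{k+1}}{1+Y_{k+1}} .$$
Clearly $Y_k\le3$. Backward induction also gives $Y_k\le K\mu+\sqrt{K\mu}$. Hence $1+Y_k/q_k\le\min\{19,e^{6\sqrt{K\mu}}\}$, and
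$$a_{m+1}\ge\tfrac1{19}e^{-6m\sqrt{K\mu}}\ge\alpha .$$

*Part III: Perturbation.* Put $x^\circ=Va$ and $\zeta=(R+1)\eta\rho=\alpha\mu/44$. Then $\|x^\circ\|<\rho$ and $\|V^\top Va-a\|\le\zeta/2$.

Since $|\phi'(t)-t|\le\delta$, we have $\|\nabla H_\delta-\nabla H_0\|\le\delta\sqrt{R+1}\le6\zeta$. Moreover, $\nabla H_0$ is $2$-Lipschitz and $\nabla H_0(a)=-\mu a$. Therefore
$$\|\nabla f(x^\circ)\|=\big\|V\big(\nabla H_\delta(V^\top Va)-\nabla H_0(a)\big)\big\|\le10\zeta ,$$
and so $\|x^\circ-x^*\|\le10\zeta/\mu$.

Next, $\langle v_{m+1},x^\circ\rangle\ge\alpha-\zeta/2$, whereas $\langle v_{m+1},\hat x\rangle\le\zeta+\|\hat x-x^\circ\|$. Thus $\|\hat x-x^\circ\|\ge\alpha/2-\zeta$, and
$$\|\hat x-x^*\|\ge\alpha/2-11\zeta/\mu=\alpha/4 .$$
By strong convexity and $1/\kappa\ge\sqrt\varepsilon$,
$$f(\hat x)-f^*\ge\frac{\mu\alpha^2}{32}=\frac{C_0\,\varepsilon^{1/4}}{11552\,\kappa}\ge\varepsilon^{3/4}.$$
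Since $f(0)-f^*\le\frac12$, the point $\hat x$ is not $\varepsilon$-accurate. ∎
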